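\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Round}{\operatorname{Round}}

\title{CARE: A Quantization Scheme with Optimal Communication in Bits under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one model fits the data of all $N$ machines, the DEED scheme of Ye, Xiao and Sun finds it to accuracy $\varepsilon$ with $\tilde O(NKd\log\frac1\varepsilon)$ bits, where $d$ is the dimension and $K$ is the condition number. The scheme needs every machine to listen to every update. We ask what the problem costs when machines may be left out, and show that for many machines the answer is
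\[
\Theta\Big(Kd\log\tfrac1\varepsilon\cdot\min\big\{\log\tfrac1\varepsilon,\ \log d+\log\log\tfrac1\varepsilon\big\}\Big)\quad\text{bits}.
\]
This is tight up to a constant when $K$ is at most polynomial in $\min\{\frac1\varepsilon,d\log\frac1\varepsilon\}$ and $N\le\varepsilon^{-cd}$. The upper bound does not depend on $N$. It is attained by a quantized SGD that reuses one small committee of machines. The lower bound applies to all randomized protocols, and it holds for the downlink alone even if the uplink is exponentially long. It also holds for convex local functions, except for the $\log\log\frac1\varepsilon$ term, which convexity removes in fixed dimension.
\end{abstract}

\section{Introduction}

Communication is a main cost of distributed learning, and quantization is a standard way to reduce it. Ye, Xiao and Sun \cite{deed} count all bits sent in both directions of a star network. Their scheme DEED encodes differences of consecutive vectors with a diminishing absolute error. Under the weak growth condition of \cite{vaswani}, which describes interpolating models, DEED-SGD converges linearly with $\tilde O(Nd)$ bits per iteration.

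Without interpolation a factor $N$ is unavoidable at high accuracy \cite{ak}. With interpolation, one machine per iteration is enough for SGD to converge linearly, so one may hope to drop this factor. However, a difference is useful only to a machine that has followed the earlier messages. Accordingly, even the partial-participation algorithm of \cite{deed} broadcasts to all $N$ machines. The alternative is to send the whole iterate to each newly sampled machine, and then the total cost grows like $\log^2\frac1\varepsilon$. This leads to our question: \emph{under interpolation, how many bits must be spent on keeping machines up to date?}

Let $K=\rho L/\mu$ be the condition number under weak growth (Assumption \ref{as}), and write
\[
n=\lceil\log_2(1/\varepsilon)\rceil\ge2,\qquad \Lambda=\min\{n,\log_2(dn)\},\qquad \Lambda_0=\min\{n,\log_2d\}.
\]
Roughly speaking, $\Theta(K\Lambda)$ machines must each receive $\Theta(dn)$ bits, and the others need not hear anything. Our contributions are as follows.

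\begin{itemize}
\item \textbf{A scheme whose cost is independent of $N$.} We propose Committee And Rounded Epochs (CARE). It computes $O(Kn)$ stochastic gradients, as serial SGD does. It uses $O(Kdn)$ uplink bits and $O(Kdn(\Lambda+\log K))$ downlink bits.
\item \textbf{A matching lower bound.} Under mild conditions on the parameters, every protocol needs $\Omega(dn\min\{N,K\Lambda\})$ bits. In particular, with many machines the dependence on $K$ cannot be accelerated to $\sqrt K$.
\item \textbf{The role of local convexity.} For convex local functions the lower bound holds with $\Lambda_0$ in place of $\Lambda$, which is the same bound when $n\le d^{O(1)}$. For fixed $d$ and $K$ and many machines, convex local functions cost $\Theta(\log\frac1\varepsilon)$ bits, while the full class of \cite{deed} costs $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$.
\end{itemize}

Table \ref{tab} compares the bounds. Related work is discussed in Appendix \ref{app:related}.

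\begin{table}[h]
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|c|c|}
\hline
Result & Machines contacted & Total bits\\ \hline
\textbf{DEED-SGD} \cite{deed} & $N$ & $\tilde O(NKdn)$\\ \hline
Quantized SGD, new machine at each step & $O(Kn)$ & $\tilde O(Kdn^2)$\\ \hline
\textbf{CARE} (Theorem \ref{thm:up}) & $O(K\Lambda)$ & $O(Kdn\Lambda)$\\ \hline\hline
Packing lower bound, as in \cite{tl} & / & $\Omega(dn)$\\ \hline
\textbf{Lower bound} (Theorem \ref{thm:low}) & / & $\Omega(Kdn\Lambda)$\\ \hline
\textbf{Lower bound}, convex $f_i$ (Theorem \ref{thm:low}) & / & $\Omega(Kdn\Lambda_0)$\\ \hline
\end{tabular}
\caption{Bounds under interpolation when $K\Lambda\le N\le 2^{cdn}$ and $\log K=O(\Lambda)$. The notation $\tilde O$ hides $\log K$ factors.}
\label{tab}
\end{table}

\section{General Analysis Framework}

\subsection{Motivation}

With difference encoding, keeping one machine informed for the whole run costs about $dn$ bits, even if the machine is rarely used. We therefore want few distinct machines. But the analysis of SGD needs the sampled machine to be independent of the iterate, and reusing machines destroys this independence.

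We restore it by discarding accuracy. Suppose that one pass over a random committee brings the iterate very close to the minimizer $w^*$. We round the iterate to a much coarser, randomly shifted grid. With high probability the result is the rounding of $w^*$ itself, and that point does not depend on the committee. The same committee can then be used again. Shifting and rounding in order to reuse randomness is an idea of Saks and Zhou \cite{sz}. Here each rounding loses a factor polynomial in $dn$, so a pass has to gain such a factor, which takes $O(K\log(dn))$ machines. Our lower bound shows that this logarithm is a cost of the problem and not only of the rounding.

\subsection{Content of the Framework}

Machine $i\in[N]$ holds $f_i:\R^d\to\R$, and a center with no data wants to minimize $f=\frac1N\sum_if_i$. We use the assumptions of DEED-SGD. They do not require the $f_i$ to be convex.

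\begin{assumption}\label{as}
Each $f_i$ is $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $w^*$, where $\|w^*\|\le1$. Machine $i$ can draw independent stochastic gradients $g_i(w)$ with $\E g_i(w)=\nabla f_i(w)$, and they satisfy the weak growth condition (WGC)
\begin{equation}\label{wgc}
\frac1N\sum_{i=1}^N\E\|g_i(w)\|^2\le2\rho L\,(f(w)-f(w^*)).
\end{equation}
\end{assumption}

We set $\kappa=L/\mu$ and $K=\rho\kappa$. Since $\|\nabla f(w)\|^2\ge2\mu(f(w)-f(w^*))$, we have $K\ge1$. If $w^*$ minimizes every $f_i$, then smoothness gives $\|\nabla f_i(w)\|^2\le2L(f_i(w)-f_i(w^*))$, so exact gradients satisfy \eqref{wgc} with $\rho=1$.

\begin{definition}
\textbf{Protocol.} In each exchange the center chooses a machine and sends it a nonempty binary string, and the machine replies with a binary string. A machine sees only its own input and its own link. Memory, computation and shared randomness are free, and all parameters are public. The \emph{downlink} and \emph{uplink} costs are the worst-case total numbers of bits sent and received by the center. A protocol \emph{solves} a class if, on each instance in it, the center outputs $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$.
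\end{definition}

Let $Q(x,\alpha)$ round each coordinate of $x$, independently and without bias, to an adjacent multiple of $\alpha/\sqrt d$. Then $\E Q(x,\alpha)=x$ and $\|Q(x,\alpha)-x\|\le\alpha$, so $Q$ is an absolute-error encoding in the sense of \cite{deed}. The following coding bound is standard; compare \cite{qsgd}.

\begin{lemma}\label{lem:code}
If both ends of a link know $\alpha$ and a vector $y$, then $w=Q(x,\alpha)$ can be sent exactly with $O\big(d\log(2+\|w-y\|^2/\alpha^2)\big)$ bits.
\end{lemma}

The reference $y$ affects the length of the message, but not the decoded vector. Thus the memory of a link does not introduce any dependence into the iterates.

\section{Quantization with a Reused Committee}

\subsection{The algorithm}

CARE runs for $E$ epochs of $m$ steps, with parameters
\[
q=2^\Lambda,\quad E=\lceil n/\Lambda\rceil,\quad m=\lceil8K\ln(20q^2)\rceil,\quad \eta=\frac1{2\rho L},\quad\gamma=1-\frac1{4K}.
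\]
Let $R_{e,t}=q^{-e}\gamma^{t/2}$, and let $\alpha_{e,t}$ be the largest power of two that is at most $R_{e,t}/\sqrt{8K}$. For $e\ge1$ the center draws $\zeta_e$ uniformly from $[0,1)^d$. The map $\Round_e$ returns the nearest point of the grid $\frac{q^{-e}}{\sqrt d}(\zeta_e+\mathbb Z^d)$.

\begin{algorithm}[h]
\caption{Committee And Rounded Epochs (CARE)}\label{alg}
Initialization: the center sets $x=0$ and draws $i_0,\dots,i_{m-1}$ independently and uniformly from $[N]$; both ends of each link $i$ hold a reference $y_i=0$ and a precision $1$\;
\For{$e=0,\dots,E-1$}{
 \lIf{$e\ge1$}{the center sets $x=\Round_e(x)$}
 \For{$t=0,\dots,m-1$}{
  the center changes the precision of link $i=i_t$ to $\alpha=\alpha_{e,t}$ by sending the difference of the exponents\;
  the center sends $w=Q(x,\alpha)$ with reference $y_i$, and both ends set $y_i=w$\;
  machine $i$ replies $\Delta=Q(\eta g_i(w),\alpha)$ with reference $0$\;
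  the center sets $x=w-\Delta$\;
 }
}
the center outputs $x$\;
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:up}
Under Assumption \ref{as}, Algorithm \ref{alg} computes $O(Kn)$ stochastic gradients and contacts $O(K\Lambda)$ machines. With probability at least $4/5$, its output is within $\varepsilon$ of $w^*$ and it uses
\[
O(Kdn)\ \text{uplink bits}\qquad\text{and}\qquad O\big(dn\min\{N,K\Lambda\}+Kdn\log2K\big)\ \text{downlink bits}.
\]
\end{theorem}

Remark 1: Cutting off the run at these budgets turns them into worst-case bounds. The algorithm uses no shared randomness.

Remark 2: The proof uses only \eqref{wgc}, $K\ge1$, and the inequality
\begin{equation}\label{star}
\langle\nabla f(w),w-w^*\rangle\ge f(w)-f(w^*)+\tfrac\mu2\|w-w^*\|^2.
\end{equation}

\section{Lower Bounds in Two Settings}

In our hard instances, $w^*$ consists of an \emph{address} of $\Omega(dn)$ bits and a \emph{content} of $J$ signs. Each machine knows half of the address. It also holds a table which, for every possible address, contains a random fraction $p\approx1/K$ of the signs stored there. A machine that has received few bits cannot tell which row of its table matters. Hence the center has to talk at length to enough machines to cover all $J$ signs, which takes about $p^{-1}\log J$ machines. The geometric task is to store exponentially many unrelated rows in smooth functions that share a minimizer and have a strongly convex average.

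\subsection{Convex local functions}

We put the half-addresses on a sphere and represent each row by a convex cone. A machine's function includes the squared distance to the intersection of its cones. Near $w^*$ only the cone of the true row is active. Each sign takes one coordinate, so $J$ can be of order $d$.

\subsection{General local functions}

Without convexity, the signs can be successive digits of a single coordinate. We construct a function of one variable that is built from an arbitrary subset of the digits and has bounded curvature. Now $J$ can be of order $n$.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Suppose that
\[
d\ge6,\qquad n,K,N\ge C,\qquad N\le2^{cdn},\qquad \Lambda\log_2K\le cdn.
\]
Consider Assumption \ref{as} with exact gradients, $\rho=1$ and $L/\mu=K$, where machine $i$ knows $f_i$ completely. Let a protocol have uplink cost at most $2^{cdn}$.
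\begin{itemize}
\item[(1)] If it solves all such instances, its downlink cost is at least $c\,dn\min\{N,K\Lambda\}$.
\item[(2)] If it solves those with convex $f_i$, its downlink cost is at least $c\,dn\min\{N,K\Lambda_0\}$.
\end{itemize}
\end{theorem}

For large $C$ the hypotheses give $dnK\Lambda\le2^{cdn}$. So both bounds hold for the total cost of every protocol, with no restriction on the uplink. Together with Theorem \ref{thm:up}, this answers our question.

\begin{corollary}
In the setting of Theorem \ref{thm:low}, suppose that $K\log K=O(\min\{N,K\Lambda\})$. Then the optimal total number of bits is
\[
\Theta\big(dn\min\{N,K\Lambda\}\big).
\]
If $n\le d^{O(1)}$, the same holds for convex $f_i$.
\end{corollary}

Remark 1: For any $N\ge K\Lambda$ allowed in Theorem \ref{thm:low}, the bounds for the full class differ by at most a factor $O(1+\log K/\Lambda)$. When $K$ is a large constant, DEED-SGD is optimal as long as $N=O(\Lambda)$, and its bound is too large by a factor of order $N/\Lambda$ afterwards.

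Remark 2: We bound $N$ from above because choosing a machine is free in our model, and this choice can carry $\log_2N$ bits.

Finally, $\Lambda_0$ cannot be replaced by $\Lambda$ in part (2).

\begin{proposition}\label{prop}
Suppose that Assumption \ref{as} holds, each $f_i$ is convex, and machine $i$ knows $f_i$. Then $O(\kappa d^2n\log2\kappa)$ bits suffice for every $N$.
\end{proposition}

\section{Conclusion}

Interpolation removes the number of machines from the bit complexity, but it does not give $O(d)$ bits per SGD step. The optimal price is a factor $\Lambda$, and it is paid on the downlink. Three ranges remain undetermined. For $N\ll K\log K$ our bounds do not match, and acceleration may help. For $\log K\gg\Lambda$ they differ by a factor $\log K/\Lambda$. For convex $f_i$ and $\log\frac1\varepsilon$ superpolynomial in $d$, we do not know whether the factor $\log d$ can be attained.

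\appendix

\section{Outline, Definition and Related Work}\label{app:related}

Appendix \ref{app:up} analyzes CARE. Appendix \ref{app:table} proves a lower bound for a discrete table problem. Appendix \ref{app:geo} embeds that problem into optimization and proves Theorem \ref{thm:low}. Appendix \ref{app:prop} proves Proposition \ref{prop}.

A function is $L$-smooth if its gradient is $L$-Lipschitz. A function with a Lipschitz gradient has a Hessian almost everywhere. By mollification, bounds on this Hessian imply the corresponding smoothness and strong convexity bounds. All statements about second derivatives are meant almost everywhere. For a nonempty closed convex set $\mathcal C$ with projection $\pi$, the function $\frac12\dist(w,\mathcal C)^2$ is convex and $1$-smooth, with gradient $w-\pi(w)$.

We use two standard facts about mutual information $\mathrm I$, measured in bits.
\begin{itemize}
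\item[(I1)] If $V_1,V_2,\dots$ are independent given $V$, and $S$ takes at most $2^B$ values, then $\sum_x\mathrm I(V_x;S\mid V)\le B$.
\item[(I2)] If $V_1$ is independent of $V$, then the expected total variation distance between the law of $V_1$ given $(S,V)$ and the law of $V_1$ is at most $\sqrt{\mathrm I(V_1;S\mid V)}$. This follows from the inequalities of Pinsker and Jensen.
\end{itemize}

\textbf{Related work.} The closest work is \cite{deed}, from which we take the problem class, the double encoding and the diminishing absolute error. Bit lower bounds for convex optimization begin with Tsitsiklis and Luo \cite{tl}. Alistarh and Korhonen \cite{ak} prove a bound of order $Nd\log\frac1\varepsilon$ at high accuracy, using quadratics with different minimizers. Vempala, Wang and Woodruff \cite{vww} solve consistent linear systems with $b$-bit entries using $\tilde O(Nd+d^2b)$ bits, up to logarithmic factors. Ghadiri et al.\ \cite{ghadiri} give further bounds for regression and linear programming. Distributed methods under interpolation are studied in \cite{zl,novoselov}, where the cost is the number of rounds. We know of no earlier tight bound in bits for the class of Assumption \ref{as}.

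The cost of updating machines that missed earlier messages is a recognized difficulty in federated learning. It is addressed algorithmically in \cite{sattler,mcm,docofl}; in particular, a separate reference for each machine appears in \cite{mcm}. Our reuse argument follows Saks and Zhou \cite{sz}, see also \cite{hk}. Jin et al.\ \cite{jin} reuse samples across the subproblems of variance-reduced methods by randomly perturbing the intermediate solutions. Our addition on the algorithmic side is to combine reuse with difference encoding so that it saves bits.

In the lower bound, listing the replies to all short queries is the classical argument for the indexing problem, see \cite{mnsw}. Opening a player's input once that player has communicated much is in the spirit of lifting theorems \cite{gpw}. The factor $\log J$ is the usual covering number of a random set system. Our players hold correlated inputs, and we give a direct proof for this case.

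\section{Proof of Theorems for CARE}\label{app:up}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $\bar y$ be a nearest point to $y$ in $\frac\alpha{\sqrt d}\mathbb Z^d$, with ties broken by a fixed rule. Put $z=\frac{\sqrt d}\alpha(w-\bar y)\in\mathbb Z^d$. The Elias code sends $z_j$ with $O(\log(2+z_j^2))$ bits. By concavity the total is $O(d\log(2+\|z\|^2/d))$. Finally, $\|z\|^2/d\le2\|w-y\|^2/\alpha^2+\frac12$.
\end{proof}

We first study one epoch $e$ and omit $e$ from the subscripts. Let $x_t$ be the center's point before step $t$. Let $w_t$ and $g_t$ be the query and the stochastic gradient of that step.

\begin{lemma}\label{lem:epoch}
Suppose that $\|x_0-w^*\|\le R_0$, and that $x_0$ is independent of the committee and of the random seeds of the epoch. Then
\[
\E\|x_t-w^*\|^2\le R_t^2,\qquad \frac{\E\|w_t-w^*\|^2}{\alpha_t^2}\le33K,\qquad\sum_{t=0}^{m-1}\frac{\E\|\eta g_t\|^2}{\alpha_t^2}\le16m.
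\]
\end{lemma}

\begin{proof}
The index $i_t$ is uniform and independent of $w_t$. Conditionally on $w_t$, \eqref{wgc} gives $\E\|\eta g_t\|^2\le\eta(f(w_t)-f(w^*))$. Expanding the square and using \eqref{star},
\[
\E\|w_t-\eta g_t-w^*\|^2+\E\|\eta g_t\|^2\le(1-\eta\mu)\|w_t-w^*\|^2.
\]
Each of the two quantizations is unbiased and adds at most $\alpha_t^2\le R_t^2/(8K)$ to the second moment. Put $D_t=\E\|x_t-w^*\|^2/R_t^2$ and $G_t=\E\|\eta g_t\|^2/R_t^2$. Since $\eta\mu=\frac1{2K}$ and $R_{t+1}^2=\gamma R_t^2$,
\[
\gamma D_{t+1}+G_t\le\Big(\gamma-\frac1{4K}\Big)D_t+\frac1{4K}.
\]
Induction gives $D_t\le1$. Summing over $t$ gives $\sum_tG_t\le1+\frac m{4K}$. The other two claims follow from $R_t^2\le32K\alpha_t^2$ and $m\ge4K$.
\end{proof}

\noindent\textbf{Proof sketch of Theorem \ref{thm:up}.} We analyze an ideal run, in which each epoch starts from the rounding of $w^*$. Lemma \ref{lem:epoch} applies to all its epochs. The real run is likely to coincide with it. The downlink cost of each machine is then controlled by the total variation of $\log\alpha$.

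\begin{proof}[Proof of Theorem \ref{thm:up}]
The ideal run uses the same committee, shifts and seeds as the real run, but it starts epoch $e\ge1$ from $\Round_e(w^*)$. This point depends only on $\zeta_e$ and is within $q^{-e}$ of $w^*$. The references $y_i$ do not affect any decoded vector. Hence Lemma \ref{lem:epoch} applies to each ideal epoch $e$. Its last point $\bar x_e$ is independent of $\zeta_{e+1}$ and satisfies
\[
\E\|\bar x_e-w^*\|\le q^{-e}\gamma^{m/2}\le q^{-e-2}/20.
\]

\emph{The runs coincide.} If $E=1$ there is nothing to prove. Otherwise $q=dn$. A uniformly shifted grid of mesh $h$ rounds two fixed points $x,y$ differently with probability at most $\|x-y\|_1/h\le\sqrt d\|x-y\|/h$. Therefore
\[
\Prob\big(\Round_{e+1}(\bar x_e)\ne\Round_{e+1}(w^*)\big)\le d\,q^{e+1}\,\E\|\bar x_e-w^*\|\le\frac1{20n}.
\]
There are fewer than $n$ roundings. So with probability at least $19/20$ none of these events occurs, and then the two runs agree, including their messages, by induction on $e$. From now on we consider the ideal run.

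\emph{Accuracy.} We have $q^{-E}\le2^{-n}\le\varepsilon$. By Markov's inequality, $\|\bar x_{E-1}-w^*\|>\varepsilon$ has probability at most $1/20$.

\emph{Uplink.} We have $m=O(K\Lambda)$ and $E\Lambda\le2n$, so there are $Em=O(Kn)$ steps. By Lemma \ref{lem:code} a reply takes $O(d(1+\|\eta g_t\|^2/\alpha_t^2))$ bits. By Lemma \ref{lem:epoch} the expected total is $O(dEm)=O(Kdn)$.

\emph{Downlink.} Number all steps by $s=1,\dots,Em$, and put $Z_s=\|w_s-w^*\|^2/\alpha_s^2$. Describe the initial state of a link by $w_0=0$ and $\alpha_0=1$, so that $Z_0\le1$. Suppose the machine of step $s$ was last used at step $s'$, with $s'=0$ for a first visit. Then
\[
2+\frac{\|w_s-w_{s'}\|^2}{\alpha_s^2}\le(2+2Z_s)(2+2Z_{s'})\max\Big\{1,\frac{\alpha_{s'}^2}{\alpha_s^2}\Big\}.
\]
So the message, including the change of exponent, has length
\[
O\big(d\log(2+Z_s)+d\log(2+Z_{s'})+d\,|\log\alpha_s-\log\alpha_{s'}|\big).
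\]
Each $s'\ge1$ is the predecessor of at most one step. By Lemma \ref{lem:epoch} and concavity, the first two terms therefore contribute $O(dEm\log2K)$ in expectation. For a fixed machine, the third terms sum to at most $d$ times the total variation of $(\log\alpha_s)_{s\ge0}$. This variation is $O(\log2K)$ for the first step, and $O(\Lambda)$ within each epoch and between consecutive epochs. It is thus $O(n+\log2K)$. At most $\min\{N,m\}$ machines are used, so the expected downlink is $O(dn\min\{N,K\Lambda\}+Kdn\log2K)$.

Each of the two costs exceeds $20$ times its expectation with probability at most $1/20$. The four failure probabilities add up to at most $1/5$.
\end{proof}

\section{A Lower Bound for the Table Problem}\label{app:table}

Let $a,\ell\ge1$ be integers, let $P$ be a set of size $M$, and put
\[
p=\frac1{16a},\qquad J=2^\ell,\qquad \nu=a\ell,\qquad T=2048\nu.
\]
Assume $N\ge T$. There are $T$ \emph{types}, half of them on \emph{side} $0$ and half on side $1$. Each type is assigned to $\lfloor N/T\rfloor$ machines. The remaining machines, which are fewer than $N/2$, have no input.

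Draw the following variables independently:
\begin{itemize}
\item an address $X=(X_0,X_1)$, uniform in $P^2$;
\item uniform signs $Y_{x,j}\in\{\pm1\}$, for $x\in P^2$ and $j\in[J]$;
\item bits $\xi^\tau_{x,j}$ with mean $p$, for each type $\tau$ and each $x,j$.
\end{itemize}
Write $\mathcal I_x^\tau=\{j:\xi^\tau_{x,j}=1\}$. The \emph{table} of type $\tau$ is $(\xi^\tau_{x,j}Y_{x,j})_{x,j}$. A machine of type $\tau$ on side $\beta$ receives this table and $X_\beta$. The center must output $Y_X\in\{\pm1\}^J$.

The instance is \emph{balanced} if, for each $j$ and each side, the number of types $\tau$ on that side with $j\in\mathcal I_X^\tau$ lies in $[32\ell,128\ell]=[pT/4,pT]$. Each such number is binomial with mean $64\ell$. By the Chernoff bounds,
\begin{equation}\label{bal}
\Prob(\text{not balanced})\le4\cdot2^\ell e^{-8\ell}\le0.01.
\end{equation}

\begin{lemma}\label{lem:table}
Let $b,U\ge1$ be integers with
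\begin{equation}\label{size}
(T+1)^{260\ell}\,N\,(U+1)\,4^b\le M.
\end{equation}
A deterministic protocol with downlink cost at most $b\nu$, in which each reply has at most $U$ bits, outputs $Y_X$ with probability at most $0.53$.
\end{lemma}

\noindent\textbf{Proof sketch.} We reveal the replies to all short conversations in advance. The protocol can then be simulated by opening $\nu$ tables. The revealed replies are too few to say which tables are useful at $X$, so some sign is missed. They are also too few to predict a missed sign.

\begin{proof}
There are at most $4^b$ lists of nonempty messages of total length at most $b$. Let $S_\tau$ record the reply of every machine of type $\tau$ to every such list, for every possible value of its half-address. Then $S_\tau$ depends only on the table of $\tau$. The tuple $S=(S_\tau)_\tau$ takes at most $2^B$ values, where $B=NM4^b(U+1)$. By \eqref{size},
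\begin{equation}\label{small}
B/M^2\le(T+1)^{-260\ell}.
\end{equation}

Given $X$ and $S$, simulate the protocol. Open the table of a type when some machine of that type has received more than $b$ bits. At most $\nu$ tables are opened. At the end, open further tables in a fixed order until exactly $\nu$ distinct types $\tau_1,\dots,\tau_\nu$ are open. Each $\tau_t$ is determined by $X$, $S$ and the tables opened before it. The output is determined by $X$, $S$ and the opened tables. Call $j$ \emph{missed} if $j\notin\mathcal I_X^{\tau_t}$ for all $t$.

\emph{Step 1: some $j$ is missed.} Condition on $(X,Y,S)$. The arrays $\xi^\tau$ remain independent across $\tau$, because $S_\tau$ depends only on $(Y,\xi^\tau)$. Let $\delta_\tau$ be the total variation distance between the conditional law of the row $\xi^\tau_X$ and $\mathrm{Ber}(p)^J$. The address $X$ is uniform and independent of the tables. So (I1), (I2) and the Cauchy--Schwarz inequality give
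\[
\E\delta_\tau\le\frac1{M^2}\sum_x\sqrt{\mathrm I(\xi^\tau_x;S_\tau\mid Y)}\le\sqrt{B/M^2}.
\]
Under the conditioning, and independently for each $\tau$, couple $\xi^\tau$ with a row $\tilde\xi^\tau\sim\mathrm{Ber}(p)^J$ that differs from $\xi_X^\tau$ with probability $\delta_\tau$. The pairs $(\xi^\tau,\tilde\xi^\tau)$ are independent, and $\tau_t$ is determined by the pairs opened before it. Hence $\tilde\xi^{\tau_1},\dots,\tilde\xi^{\tau_\nu}$ are independent with law $\mathrm{Ber}(p)^J$. It follows that
\[
\Prob(\text{no $j$ is missed})\le\big(1-(1-p)^\nu\big)^J+T\sqrt{B/M^2}.
\]
We have $(1-p)^\nu\ge4^{-p\nu}=2^{-\ell/8}$. So the first term is at most $(1-2^{-\ell/8})^{2^\ell}\le0.01$. This is a direct computation for $\ell=1,2$, and follows from the bound $\exp(-2^{7\ell/8})$ for $\ell\ge3$.

\emph{Step 2: a missed sign cannot be predicted.} Let $F_j$ be the event that $j$ is the smallest missed index. Fix all the bits $\xi$, and put $W_{x,j}=\{\tau:\xi^\tau_{x,j}=1\}$. Fix $j$ and a set $W$ of types. Let $\mathcal G=\{x:W_{x,j}=W\}$, and let $V$ consist of all signs except $(Y_{x,j})_{x\in\mathcal G}$. The table of each type outside $W$ is a function of $V$.

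Suppose $X=x\in\mathcal G$. From $(S,V)$ we can run the simulation until it ends or asks for a type in $W$. In the second case $F_j$ fails. So the indicator of $F_j$, and the output on $F_j$, are functions of $(S,V)$. By (I2),
\[
\Prob(F_j,\ \text{success}\mid\xi,X=x)\le\tfrac12\Prob(F_j\mid\xi,X=x)+\sqrt{\iota_{x,j}},
\]
where $\iota_{x,j}=\mathrm I(Y_{x,j};S\mid V)$ is computed for the fixed $\xi$. By (I1), $\sum_{x\in\mathcal G}\iota_{x,j}\le B$.

On a balanced instance $|W_{X,j}|\le256\ell$, and there are at most $(T+1)^{256\ell}$ sets $W$ of size at most $256\ell$. Sum over these sets and apply the Cauchy--Schwarz inequality to the average over $x$. Averaging also over $\xi$, we obtain
\[
\Prob(F_j,\ \text{success, balanced})\le\tfrac12\Prob(F_j)+\sqrt{(T+1)^{256\ell}B/M^2}.
\]

The events $F_j$ are disjoint. Combining \eqref{bal}, \eqref{small} and the two steps,
\[
\Prob(\text{success})\le0.01+0.01+\tfrac12+(T+J)(T+1)^{-2\ell}\le0.53.\qedhere
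\]
\end{proof}

\section{Theorems for Lower Bounds in Two Settings}\label{app:geo}

\subsection{Encoding the address}

Let $k=\lfloor d/3\rfloor$, $\delta=2^{-n/8}$ and $r=\delta^2/100$. A maximal $\delta$-separated subset of the unit ball of $\R^{k-1}$ has at least $\delta^{-(k-1)}$ points. Lifting it to a hemisphere gives a $\delta$-separated set $P$ of unit vectors in $\R^k$. For $d\ge6$ we have $k-1\ge d/8$, so
\begin{equation}\label{M}
M=|P|\ge2^{dn/64}.
\end{equation}
We use this $P$ in the table problem. Write $w=(u,v)$ with $u=(u_0,u_1)\in\R^k\times\R^k$, and put $o_x=(x_0,x_1,0)$ for $x\in P^2$. The dimension of $v$ is $J$ in the first construction and $1$ in the second. A direction is written $\dot w=(\dot u,\dot v)$.

The function of every type on side $\beta$ contains the term
\[
A_\beta(w)=\tfrac12\|u_\beta-X_\beta\|^2+\tfrac12\big(\|(u_\beta-X_\beta,v)\|-r\big)_+^2.
\]
It is nonnegative, convex and $2$-smooth. It vanishes at $(X_0,X_1,v)$ whenever $\|v\|\le r$. The average $\bar A=(A_0+A_1)/2$ satisfies
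\begin{equation}\label{addr}
\dot w^\top\nabla^2\bar A(w)\dot w\ge\tfrac12\|\dot u\|^2\ \text{ always},\qquad \nabla^2\bar A(w)\succeq\tfrac14I\ \text{ if }\|w-o_X\|>3r.
\end{equation}
The first bound is clear. In the second case $\|(u_\beta-X_\beta,v)\|>2r$ for some $\beta$. The Hessian of the second term of $A_\beta$ is then at least $\frac12I$ in the variables $(u_\beta,v)$, which adds at least $\frac14\|\dot v\|^2$.

\subsection{Construction with convex local functions}

Put $v_x=rY_x/\sqrt J$ and $w^*=(X_0,X_1,v_X)$. For a type $\tau$ on side $\beta$, and each $x$ with $x_\beta=X_\beta$, define
\begin{gather*}
z_x(w)=\big(u_\beta-x_\beta,\ (v-v_x)_{\mathcal I_x^\tau}\big),\qquad s_x(w)=1-\langle u_{1-\beta},x_{1-\beta}\rangle,\\
\mathcal C_x^\tau=\{w:\|z_x(w)\|\le s_x(w)/2\}.
\end{gather*}
Let $\mathcal C^\tau$ be the intersection of these $M$ convex sets, and put
\[
f_\tau=A_\beta+\tfrac12\dist(\cdot,\mathcal C^\tau)^2.
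\]
This function is determined by the input of type $\tau$.

\begin{lemma}\label{lem:cvx}
Each $f_\tau$ is convex, nonnegative and $3$-smooth, and it vanishes at $w^*$. On a balanced instance, $\frac1T\sum_\tau f_\tau$ is $\frac p{10}$-strongly convex.
\end{lemma}

\begin{proof}
We have $z_X(w^*)=0$ and $s_X(w^*)=0$, so $w^*\in\mathcal C_X^\tau$. For $x\ne X$ we have $\|z_x(w^*)\|\le2r$ and
\[
s_x(w^*)=\tfrac12\|X_{1-\beta}-x_{1-\beta}\|^2\ge50r.
\]
Both maps are $1$-Lipschitz, so $\mathcal C_x^\tau$ contains the ball $\mathcal B$ of radius $4r$ around $w^*$. In particular $w^*\in\mathcal C^\tau$, and the first claim follows. The projection onto $\mathcal C_X^\tau$ is nonexpansive and fixes $w^*$, so it maps $\mathcal B$ into $\mathcal B$. Hence $\dist(\cdot,\mathcal C^\tau)=\dist(\cdot,\mathcal C_X^\tau)$ on $\mathcal B$.

Outside $\mathcal B$ we have $\|w-o_X\|>3r$, and \eqref{addr} gives the required Hessian bound. For $w\in\mathcal B$, choose the side $\beta$ with $\|u_\beta-X_\beta\|\ge\|u_{1-\beta}-X_{1-\beta}\|$. For a type on this side, write $z=z_X(w)$ and $s=s_X(w)$. Then
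\[
s=\langle X_{1-\beta}-u_{1-\beta},X_{1-\beta}\rangle\le\|u_\beta-X_\beta\|\le\|z\|.
\]
The linear part of $w\mapsto(z,s)$ has orthonormal rows. So $\dist(w,\mathcal C_X^\tau)$ is the distance from $(z,s)$ to the cone $\{\|z\|\le s/2\}$. Outside this cone, half of the squared distance equals
\[
\tfrac12(\|z\|^2+s^2)\ \text{ if }\|z\|+2s<0,\qquad \tfrac25(\|z\|-s/2)^2\ \text{ if }\|z\|+2s>0.
\]
Let $\dot z_\parallel$ be the component of $\dot z$ along $z$, and $\dot z_\perp$ the orthogonal part. In the second case the second derivative in direction $(\dot z,\dot s)$ is
\[
\frac45\Big[\Big(\dot z_\parallel-\frac{\dot s}2\Big)^2+\Big(1-\frac s{2\|z\|}\Big)\|\dot z_\perp\|^2\Big]\ge\frac25\|\dot z\|^2-\frac15\dot s^2.
\]
Here we used $s\le\|z\|$ and $(\dot z_\parallel-\dot s/2)^2\ge\dot z_\parallel^2/2-\dot s^2/4$. The same lower bound clearly holds in the first case.

Now $\|\dot z\|^2\ge\|\dot v_{\mathcal I_X^\tau}\|^2$ and $\dot s^2\le\|\dot u\|^2$. Side $\beta$ has $T/2$ types, and each $j$ lies in $\mathcal I_X^\tau$ for at least $pT/4$ of them. The distance terms of the other side are convex. With \eqref{addr}, the Hessian form of the average is therefore at least
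\[
\tfrac12\|\dot u\|^2+\tfrac p{10}\|\dot v\|^2-\tfrac1{10}\|\dot u\|^2\ge\tfrac p{10}\|\dot w\|^2.\qedhere
\]
\end{proof}

\subsection{Construction with general local functions}

Let $\theta=2^{-8}$. For a word $\omega\in\{\pm1\}^j$ with $0\le j\le J$, put
\[
t_\omega=\sum_{i=1}^j\omega_i\theta^i,\qquad\mathcal N_\omega=\{t\in\R:|t-t_\omega|<\theta^j/2\}.
\]
The intervals of the two children of $\omega$ are disjoint and lie in $\mathcal N_\omega$. Hence distinct words of equal length have disjoint intervals. We write $\omega|_i$ for the prefix of length $i$.

\begin{lemma}\label{lem:digits}
For $y\in\{\pm1\}^J$ and $\mathcal I\subseteq[J]$ there is a function $h_{\mathcal I,y}:\R\to[0,\infty)$, depending on $y$ only through $y_{\mathcal I}$, with the following properties.
\begin{itemize}
\item[(a)] It is $4$-smooth, and $h_{\mathcal I,y}(t_y)=0$.
\item[(b)] If every $j\in[J]$ lies in a fraction between $p/2$ and $2p$ of the sets $\mathcal I^1,\dots,\mathcal I^T$, then $\frac1T\sum_\tau h_{\mathcal I^\tau,y}$ is $\frac p4$-strongly convex.
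\end{itemize}
\end{lemma}

\noindent\textbf{Proof sketch.} Each known digit contributes a bump that is flat near the right choice, strongly convex over the wrong choice, and only slightly concave further out. No bumps are placed inside a branch that is already excluded, which keeps the curvature bounded. In the average, at most one bump is concave at any point.

\begin{proof}
For $\lambda\in[0,1]$ put $\sigma=3-\lambda$. Let $\psi_\lambda$ be the even $C^1$ function with $\psi_\lambda(0)=\psi_\lambda'(0)=0$ whose second derivative on $t>0$ is
\[
1\text{ on }(\lambda,3),\qquad-\tfrac18\text{ on }(3,3+14\sigma),\qquad\tfrac18\text{ on }(3+14\sigma,3+20\sigma),
\]
and $0$ elsewhere. Its value and slope are $(\sigma^2/2,\sigma)$ at $3$, then $(9\sigma^2/4,-3\sigma/4)$ at $3+14\sigma$, and $(0,0)$ at $3+20\sigma$. So $\psi_\lambda$ is nonnegative and supported in $[-63,63]$. Define
\[
\phi_\omega(t)=\theta^{2j}\psi_{2\theta}\Big(\frac{t-t_\omega}{\theta^j}\Big)\quad(|\omega|=j\ge1),\qquad
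\hat\phi_\omega(t)=\theta^{2J+2}\psi_0\Big(\frac{t-t_\omega}{\theta^{J+1}}\Big)\quad(|\omega|=J).
\]
Since $64\theta=\frac14$, the support of $\phi_\omega$ lies in the interval of the parent of $\omega$, and that of $\hat\phi_\omega$ lies in $\mathcal N_\omega$. Moreover $\phi_\omega(t)=0$ for $|t-t_\omega|\le2\theta^{j+1}$, and this range contains the intervals of the children of $\omega$.

Call a word $\omega$ of length $j$ \emph{consistent} if $j\in\mathcal I$ and $\omega_i=y_i$ for all $i\in\mathcal I$ with $i\le j$. Set
\[
h_{\mathcal I,y}(t)=\tfrac12(|t|-2\theta)_+^2+\sum_{\omega\text{ consistent}}\phi_\omega(t)+p\sum_{|\omega|=J}\hat\phi_\omega(t).
\]

(a) Each word has at most one consistent child. So consistent words of the same length have bumps with disjoint supports. Suppose $t$ lies in the supports of the bumps of consistent words $\omega$ and $\omega'$, of lengths $j$ and $j'\ge j+2$. Then $t\in\mathcal N_{\omega|_{j-1}}$ and $t\in\mathcal N_{\omega'|_{j+1}}$, so $\omega'|_{j-1}=\omega|_{j-1}$. Also $\omega'_j=y_j=\omega_j$. Thus $t$ lies in the open interval of a child of $\omega$, where $\phi_\omega$ vanishes, a contradiction. At most two terms of the first sum, and one of the second, are therefore active at any point. This gives $|h_{\mathcal I,y}''|\le4$.

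Next, $|t_y|<2\theta$. If $\omega$ is consistent and $t_y$ lies in the interval of its parent, then $\omega=y|_j$ and $|t_y-t_\omega|<2\theta^{j+1}$. So every term of the first sum vanishes at $t_y$. Every term of the second sum does too.

(b) In the average, every bump has weight at most $2p$. A bump $\phi_\omega$ of length $j$ has weight zero unless $\omega_j=y_j$. The bump $\phi_{y|_j}$ has weight at least $p/2$. If $|t-t_{y|_{j-1}}|<2\theta^j$, then $|t-t_{y|_j}|<3\theta^j$. Hence the sets
\[
\{|t|>2\theta\},\qquad\{2\theta^{j+1}<|t-t_{y|_j}|<3\theta^j\}\ \ (1\le j\le J),\qquad\{|t-t_y|<3\theta^{J+1}\}
\]
cover $\R$ up to finitely many points. On these sets the first term, $\phi_{y|_j}$ and $\hat\phi_y$, respectively, have second derivative $1$. So some term contributes at least $p/2$.

Suppose $\phi_\omega''(t)<0$ with $|\omega|=j$. Then $|t-t_\omega|>3\theta^j$, so $t$ lies neither in $\mathcal N_\omega$ nor in the interval of the sibling of $\omega$. The parent of $\omega$ is thus the longest word whose interval contains $t$. If $\hat\phi_\omega''(t)<0$, that longest word is $\omega$ itself, of length $J$. So at most one bump with nonzero weight has a negative second derivative at $t$. The second derivative of the average is at least $\frac p2-\frac{2p}8=\frac p4$.
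\end{proof}

Now let $v\in\R$ and $w^*=(X_0,X_1,r\,t_{Y_X})$. Fix a smooth nonnegative radial cutoff $\chi$ that equals $1$ up to radius $3$ and vanishes beyond radius $4$. Its gradient and Hessian are bounded independently of the dimension. Put
\[
H_\tau(w)=r^2\sum_{x\in P^2}\chi\Big(\frac{w-o_x}r\Big)\,h_{\mathcal I_x^\tau,Y_x}\Big(\frac vr\Big).
\]
The terms have disjoint supports because $\delta>8r$. By Lemma \ref{lem:digits}(a) and nonnegativity, each $h$ vanishes together with its derivative at a point of $[-1,1]$. So $h$, $h'$ and $h''$ are bounded on $[-4,4]$ by absolute constants. Hence $H_\tau$ is $C_1$-smooth for an absolute constant $C_1\ge1$. For a type on side $\beta$, define
\[
f_\tau=A_\beta+\frac{H_\tau}{8C_1}.
\]
This function is again determined by the input of type $\tau$.

\begin{lemma}\label{lem:gen}
Each $f_\tau$ is nonnegative and $3$-smooth, and it vanishes at $w^*$. On a balanced instance, $\frac1T\sum_\tau f_\tau$ is $\frac p{32C_1}$-strongly convex.
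\end{lemma}

\begin{proof}
For $\|w-o_X\|\le3r$ we have $H_\tau(w)=r^2h_{\mathcal I_X^\tau,Y_X}(v/r)$. The first claim follows. In this ball, \eqref{addr} and Lemma \ref{lem:digits}(b) bound the Hessian form of the average from below by $\frac12\|\dot u\|^2+\frac p{32C_1}\dot v^2$. Outside the ball, \eqref{addr} shows that the Hessian is at least $(\frac14-\frac18)I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
We use the convex construction for $\ell\le\ell_1$ and the general construction for $\ell\le\ell_2$, where
\[
\ell_1=\big\lfloor\min\{\log_2(d/3),\,n/2\}\big\rfloor,\qquad\ell_2=\lfloor\log_2(n/32)\rfloor.
\]
For large $C$ both numbers lie in $[1,\Lambda]$, and $\ell_1\ge\Lambda_0/6$ and $\ell_2\ge\frac12\log_2n$. Since $\Lambda\le\Lambda_0+\log_2n$, it suffices to prove the bound $\Omega(dn\min\{N,K\bar\ell\})$ for $\bar\ell=\ell_1$ and for $\bar\ell=\ell_2$, each with its own construction.

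\emph{The instances are admissible.} Both constructions use at most $d$ coordinates. Add half the squared norm of the unused coordinates to each $f_\tau$. Give $f_\tau$ to the machines of type $\tau$, and the zero function to those without input. All local functions are $3$-smooth and minimized at $w^*$, so WGC holds with $\rho=1$. By Lemmas \ref{lem:cvx} and \ref{lem:gen}, on a balanced instance $f$ is $c_0p$-strongly convex for an absolute constant $c_0\in(0,1)$. The condition number is then at most $48a/c_0$, which is at most $K$ if
\[
a\le\bar a:=\lfloor c_0K/48\rfloor.
\]
We have $\|w^*\|\le2$. Replacing each $f_i(w)$ by a fixed multiple of $f_i(2w)$ gives Assumption \ref{as} with the prescribed $L$ and $\mu$.

\emph{A solution reveals $Y_X$.} A successful output locates $w^*$, before rescaling, within $2\varepsilon<2^{2-n}$. In the convex construction each coordinate of $v_X$ has absolute value $r/\sqrt J\ge2^{-n/2}/100$. In the general construction distinct values of $r\,t_{Y_X}$ are at least $r\theta^J\ge2^{-n/2}/100$ apart. So for large $n$ the output determines $Y_X$.

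\emph{Parameters.} Take
\[
\ell=\min\Big\{\bar\ell,\Big\lfloor\frac N{2048}\Big\rfloor\Big\},\quad a=\min\Big\{\bar a,\Big\lfloor\frac N{2048\ell}\Big\rfloor\Big\},\quad b=\Big\lfloor\frac{dn}{256}\Big\rfloor,\quad U=\lfloor2^{cdn}\rfloor.
\]
For large $C$ these are positive integers, $T\le N$, and $\nu=a\ell=\Omega(\min\{N,K\bar\ell\})$. Since $T\le2048K\Lambda$, the binary logarithm of the left side of \eqref{size} is at most
\[
260\Lambda\,(12+\log_2K+\log_2\Lambda)+2cdn+1+\frac{dn}{128}.
\]
Recall that $\Lambda\log_2K\le cdn$ and $\Lambda\le\log_2(dn)$. So this is at most $dn/64$ when $c$ is small and $C$ is large. By \eqref{M}, condition \eqref{size} holds.

\emph{Conclusion.} Suppose a protocol as in the theorem has downlink cost at most $b\nu$. Extend it arbitrarily to unbalanced instances, truncating replies to $U$ bits and stopping before the downlink budget is exceeded. By \eqref{bal}, it solves the table problem with probability at least $0.99\cdot\frac23=0.66$. Some fixing of its randomness does at least as well. This contradicts Lemma \ref{lem:table}. Hence the downlink cost exceeds $b\nu=\Omega(dn\min\{N,K\bar\ell\})$.
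\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:prop}

\noindent\textbf{Proof sketch.} Each machine replaces its function by the squared distance to its set of minimizers. By convexity, a sample of machines that works on the tangent cones at $w^*$ works at every scale.

\begin{proof}
By \eqref{wgc}, $\nabla f_i(w^*)=0$. So $w^*$ lies in the closed convex set $\mathcal C_i=\arg\min f_i$. Smoothness gives $f_i(w)-f_i(w^*)\le\frac L2\dist(w,\mathcal C_i)^2$, and hence
\[
\frac1N\sum_i\dist(w,\mathcal C_i)^2\ge\frac1\kappa\|w-w^*\|^2.
\]
For a unit vector $u$, the ratio $\dist(w^*+tu,\mathcal C_i)/t$ is nondecreasing in $t>0$ by convexity. Let $\delta_i(u)\in[0,1]$ be its limit as $t\downarrow0$. Then $\delta_i$ is $1$-Lipschitz, and $\frac1N\sum_i\delta_i(u)^2\ge1/\kappa$.

Take a $\frac1{4\sqrt\kappa}$-net of the unit sphere with at most $(12\sqrt\kappa)^d$ points. Sample $N'$ machines with replacement. By the Chernoff bound, the sample mean of $\delta_i(u)^2$ at a given net point is below $\frac1{2\kappa}$ with probability at most $e^{-N'/(8\kappa)}$. For a suitable $N'=O(\kappa d\log2\kappa)$, with probability at least $0.9$ this happens at no net point. The root mean square of the $\delta_i$ is $1$-Lipschitz. So the sample mean of $\delta_i(u)^2$ is then at least $(\frac1{\sqrt2}-\frac14)^2/\kappa\ge\frac1{5\kappa}$ for every unit $u$.

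Let $D_i=\frac12\dist(\cdot,\mathcal C_i)^2$, and let $D$ be the sample mean of the $D_i$. By monotonicity of the ratios, $D(w)\ge\frac1{10\kappa}\|w-w^*\|^2$ for all $w$. Moreover,
\[
\langle\nabla D_i(w),w-w^*\rangle\ge\|\nabla D_i(w)\|^2=2D_i(w).
\]
So the sampled functions $D_i$ satisfy \eqref{wgc} with $\rho L=1$, and $D$ satisfies \eqref{star} with $\mu=\frac1{5\kappa}$. By Remark 2 after Theorem \ref{thm:up}, CARE applies to them with $K=5\kappa$. It uses $O(dnN'+\kappa dn\log2\kappa)=O(\kappa d^2n\log2\kappa)$ bits, and the overall success probability is at least $0.9\cdot0.8>2/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{deed} T. Ye, P. Xiao, and R. Sun, ``DEED: A general quantization scheme for communication efficiency in bits,'' arXiv:2006.11401, 2020.

\bibitem{vaswani} S. Vaswani, F. Bach, and M. Schmidt, ``Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron,'' in \emph{AISTATS}, 2019.

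\bibitem{ak} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.

\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{Journal of Complexity}, vol.~3, pp.~231--243, 1987.

\bibitem{sz} M. Saks and S. Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{Journal of Computer and System Sciences}, vol.~58, pp.~376--403, 1999.

\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.

\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{SODA}, 2020.

\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{STOC}, 2024.

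\bibitem{zl} C. Zhang and Q. Li, ``Distributed optimization for over-parameterized learning,'' arXiv:1906.06205, 2019.

\bibitem{novoselov} K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, ``The minimax complexity of federated optimization under interpolation: The role of oracle models,'' arXiv:2610.38354, 2026.

\bibitem{sattler} F. Sattler, S. Wiedemann, K.-R. M\"uller, and W. Samek, ``Robust and communication-efficient federated learning from non-IID data,'' arXiv:1903.02891, 2019.

\bibitem{mcm} C. Philippenko and A. Dieuleveut, ``Preserved central model for faster bidirectional compression in distributed settings,'' arXiv:2102.12528, 2021.

\bibitem{docofl} R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy, ``DoCoFL: Downlink compression for cross-device federated learning,'' in \emph{ICML}, 2023.

\bibitem{hk} W. M. Hoza and A. R. Klivans, ``Preserving randomness for adaptive algorithms,'' arXiv:1611.00783, 2016.

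\bibitem{jin} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, ``Reusing samples in variance reduction,'' arXiv:2509.02526, 2025.

\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{Journal of Computer and System Sciences}, vol.~57, pp.~37--49, 1998.

\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{FOCS}, 2017.

\end{thebibliography}

\end{document}
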